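\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\gd}{\mathrm{GD}}
\newcommand{\sgd}{\mathrm{SGD}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Tight Generalization Bounds for Long Training at Typical Sample Sizes\\
in Smooth Stochastic Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how long Gradient Descent (GD) can run before it overfits in
\emph{realizable} smooth stochastic convex optimization. With $n$ examples,
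step-size $\eta$ and $T$ steps, the known dimension-free guarantees become
vacuous at $\eta T\approx n^2$. We prove that on every problem, for almost all
sample sizes, GD keeps generalizing up to the horizon $n^{o(\log n)}$.
Specifically, its excess risk averaged over $n\in[N,2N)$ is
$O(\log^2(\eta T)/\log^4 N)$ whenever $\eta T\ge N$. The bound holds in every
dimension, and it equals $O(1/\log^2N)$ at any polynomial horizon. We also prove
a matching lower bound for all $\eta T\ge N^{2+\varepsilon}$, using one instance
that is hard at every $n\in[N,2N)$. The horizon at which GD can first overfit at
typical sample sizes is therefore $N^{\Theta(\log N)}$. Both bounds extend to
shorter windows of sample sizes and to Stochastic Gradient Descent (SGD), with
an additive $\eta$ in the upper bound for SGD. The main tool is a sharp
inequality for the gradient flows of an increasing chain of convex functions.
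\end{abstract}

\section{Introduction}

Large models are often trained long after they fit their data, with no harm to
the test error \citep{hoffer}. A basic setting in which to study this is
stochastic convex optimization (SCO) with smooth losses that are
\emph{realizable}, meaning that one parameter minimizes the loss of every
example. Even here, some empirical risk minimizers have constant excess risk in
high dimension \citep{ssss,feldman,svk}. An explanation of harmless long
training must therefore use the dynamics of the algorithm.

The standard way to do so is algorithmic stability \citep{be,hrs}. For $n$
examples, step-size $\eta$ and $T$ steps, it bounds the excess risk of GD and SGD
by
\begin{equation}\label{eq:stab}
 O\Big(\frac1{\eta T}+\frac1n+\frac{\eta T}{n^2}\Big)
\end{equation}
\citep{leiying,nhkk,sk}. This is optimal when the \emph{training horizon}
$\eta T$ is of order $n$, and it says nothing once $\eta T\ge n^2$.

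\citet{ztz} showed that \eqref{eq:stab} is tight for $\eta T=O(n)$. For longer
horizons they obtained the lower bound $\Omega(1/n)$. They conjectured that the
risk stays $O(1/n)$ however long one trains, and they supported the conjecture
with results in dimension one and for linear regression. Behind it lies a
broader question. \emph{Do smoothness and realizability alone protect gradient
descent from overfitting after the stability bound has expired, and if so, for
how long?}

We answer this question for typical sample sizes. A worst-case bound at a given
$n$ must cover problems designed for that exact number of examples. We fix the
problem first and consider its learning curve over a window of sample sizes.
Equivalently, the learner discards a small random number of examples before
training. In this sense the protection exists, and it lasts for a
quasi-polynomial time.

\paragraph{Our contributions.}
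Write $\tau=\eta T$. The results are summarized in Table~\ref{tab:summary}.
\begin{itemize}
\item For every realizable smooth problem and $\tau\ge N\ge M$, the excess risk
of GD averaged over $n\in[N,N+M)$ is $O(\log^2\tau/\log^4M)$. Consequently, on
any fixed problem, training up to horizon $n^{o(\log n)}$ is consistent along a
set of sample sizes of density one.
\item For $\tau\ge N^{2+\varepsilon}$, we construct one instance on which GD and
SGD have excess risk $\Omega(\min\{1,\log^2\tau/\log^4M\})$ at every $n$ in the
window. Thus the upper bound is tight in both $\tau$ and $M$, and the conjectured
rate $O(1/n)$ fails even on average over $n$.
\item For SGD the upper bound holds with an additional term $\eta$. It is
therefore tight whenever $\eta$ is at most the rate above.
\end{itemize}
To our knowledge, the upper bound is the first dimension-free guarantee for GD on
general realizable smooth convex losses that is nontrivial beyond $\tau=n^2$.

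\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. Logarithms are natural unless
a base is shown. The letter $C$ denotes an absolute constant whose value may
change from line to line. We have not tried to make it small.

\section{Preliminaries}

The parameter $w$ lies in a separable real Hilbert space $\cH$, such as $\R^d$.
Examples $z_1,z_2,\dots$ are drawn independently from a distribution $D$ on
$\cZ$. For a measurable loss $f$, the population and empirical risks are
\[
 F(w)=\E_{z\sim D}f(w,z),\qquad F_n(w)=\frac1n\sum_{i=1}^nf(w,z_i).
\]

\subsection{Gradient Methods}
Both methods start from a fixed point $w_0$ and use a step-size $\eta\in(0,1]$.
On the first $n$ examples, their updates are
\[
 \text{GD:}\quad w_{t+1}=w_t-\eta\nabla F_n(w_t),\qquad\qquad
 \text{SGD:}\quad w_{t+1}=w_t-\eta\nabla f(w_t,z_{i_t}),
\]
where the indices $i_t$ are independent and uniform on $[n]$. We write $w_t^n$
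for the GD iterates. The outputs after $T$ steps are denoted by $w^n_\gd$ and
$w^n_\sgd$. All our statements hold both for the averaged output
$\frac1T\sum_{t=1}^Tw_t$ and for the last iterate $w_T$. The \emph{gradient flow}
of a function $\Phi$ is the solution of $\dot x=-\nabla\Phi(x)$.

\subsection{Realizable Smooth Stochastic Convex Optimization}
A function is $L$-smooth if its gradient is $L$-Lipschitz.

\begin{definition}\label{def:instance}
An \emph{instance} is a triple $(f,D,w_0)$ such that every $f(\cdot,z)$ is
convex, nonnegative and $1$-smooth, and some $w^*$ with $\|w_0-w^*\|\le1$
satisfies $f(w^*,z)=0$ for all $z$.
\end{definition}

Every realizable smooth convex problem takes this form after subtracting
$f(w^*,z)$ and rescaling. In particular, $F(w)$ is the excess risk of $w$.

\begin{table}[t]
\centering\small
\begin{tabular}{lccl}
\toprule
 & GD & SGD & Sample sizes\\
\midrule
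Stability upper bound \eqref{eq:stab} & $O(\tau/n^2)$ & $O(\tau/n^2)$ & each $n$\\
Lower bound of \citet{ztz} & $\Omega(1/n)$ & $\Omega(1/n)$ & one given $n$\\
\midrule
Upper bound (Theorems~\ref{thm:ub} and \ref{thm:out})
 & $O(\mathcal R)$ & $O(\mathcal R+\eta)$ & average over $[N,N+M)$\\
Lower bound (Theorem~\ref{thm:lb})
 & $\Omega(\mathcal R)$ & $\Omega(\mathcal R)$ & all of $[N,N+M)$ at once\\
\bottomrule
\end{tabular}
\caption{Excess risk at horizon $\tau=\eta T\ge N^{2+\varepsilon}$, where
$\mathcal R=\min\{1,\log^2\tau/\log^4M\}$ and $3\le M\le N$. The first row is
vacuous in this regime.}
\label{tab:summary}
\end{table}

\section{Overview of Results: Training Horizon and Typical Sample Sizes}

Our upper and lower bounds combine into one formula. Fix $\varepsilon>0$. For
large $N$, all $3\le M\le N$ and all $\eta T\ge N^{2+\varepsilon}$,
\begin{equation}\label{eq:main}
 \sup_{\text{instances}}\ \frac1M\sum_{n=N}^{N+M-1}\E F(w^n_\gd)
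 =\Theta\left(\min\Big\{1,\ \frac{\log^2(\eta T)}{\log^4M}\Big\}\right),
\end{equation}
where only the constant in the lower bound depends on $\varepsilon$.

Consider first $M=N$. At a polynomial horizon $\eta T=N^a$ with $a>2$ fixed, the
rate is $\Theta(1/\log^2N)$. This tends to zero, although far more slowly than
$1/N$. The rate becomes a constant when $\log(\eta T)$ reaches the order
$\log^2N$.

The dependence on $M$ shows how much uncertainty in the sample size is needed.
The right side of \eqref{eq:main} vanishes exactly when
$\log M/\sqrt{\log(\eta T)}\to\infty$. Some averaging over $n$ is thus
unavoidable, but little is required. A learner with $n$ examples who discards a
uniformly random number of them, at most $n^{0.01}$, has expected excess risk
$O(1/\log^2n)$ at any polynomial horizon $\eta T\ge n$. This holds for every
instance and every $n$.

\section{Main Theorems: Tight Bounds in Realizable Smooth SCO}

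\subsection{Upper Bounds}\label{sec:ub}

The first theorem controls the worst point of the trajectory after an initial
phase. It therefore also covers stopping times that depend on $n$ or on the data.

\begin{theorem}\label{thm:ub}
Let $3\le M\le N$ be integers, $\tau\ge N$ and $\eta\in(0,1]$. For every
instance, the GD iterates satisfy
\[
 \frac1M\sum_{n=N}^{N+M-1}\E\Big[\max_{t:\ \sqrt N\le\eta t\le\tau}F(w_t^n)\Big]
 \le C\,\frac{\log^2\tau}{\log^4M}.
\]
\end{theorem}

The bounds for the outputs of both methods follow.

\begin{theorem}\label{thm:out}
Let $3\le M\le N\le\eta T$. For every instance,
\[
 \frac1M\sum_{n=N}^{N+M-1}\E F(w^n_\gd)\le C\frac{\log^2(\eta T)}{\log^4M},
 \qquad
 \frac1M\sum_{n=N}^{N+M-1}\E F(w^n_\sgd)\le C\frac{\log^2(\eta T)}{\log^4M}+\eta .
\]
\end{theorem}

For a fixed problem, possibly of infinite dimension, we obtain consistency.

\begin{corollary}\label{cor:density}
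Fix an instance and $\eta\in(0,1]$. Let $\tau_n\ge n$ satisfy
$\log\tau_n=o(\log^2n)$. Then
$\E\max_{\sqrt n\le\eta t\le\tau_n}F(w^n_t)\to0$ as $n\to\infty$ along a set of
integers of natural density one.
\end{corollary}

These results rest on the following deterministic inequality.

\begin{lemma}[Chain inequality]\label{lem:chain}
Let $M\ge2$, and let $0\le\Phi_1\le\dots\le\Phi_M$ be convex $1$-smooth functions
on $\cH$ with a common zero $w^*$. Let $x_i$ be the gradient flow of $\Phi_i$
from a common point $x_0$ with $\|x_0-w^*\|\le1$. For $K\ge4$ and
$0\le t_*\le e^K$,
\[
 \frac1M\sum_{i=1}^{M-1}\|x_{i+1}(t_*)-x_i(t_*)\|^2\le C\,\frac{K^2}{\log^4M}.
\]
\end{lemma}

The lemma does not assume that consecutive functions are close, which is the
assumption behind stability arguments. It uses only their order. The proofs for
this subsection are in Appendix~\ref{app:ub}.

\subsection{Lower Bounds}\label{sec:lb}

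\begin{theorem}\label{thm:lb}
For every $\varepsilon\in(0,1]$ there are $c_\varepsilon>0$ and $N_\varepsilon$
with the following property. Let $N\ge N_\varepsilon$, $3\le M\le N$ and
$\tau\ge N^{2+\varepsilon}$. There is a finite-dimensional instance such that,
for every $n\in[N,N+M)$, every $\eta\in(0,1]$ and every $T\ge\tau/\eta$,
\[
 \min\big\{\E F(w^n_\gd),\ \E F(w^n_\sgd)\big\}
 \ge c_\varepsilon\min\Big\{1,\ \frac{\log^2\tau}{\log^4M}\Big\}.
\]
\end{theorem}

The instance depends on the window and on $\tau$, but not on $n$, $\eta$ or $T$.
Its dimension is exponential in $N\log N$. The proof is in
Appendix~\ref{app:lb}. Since $F\le1/2$ at every iterate,
Theorems~\ref{thm:out} and~\ref{thm:lb} give \eqref{eq:main}.

\section{Comparison with Minimum-Norm Interpolation}

In linear regression, GD converges to the interpolating point closest to $w_0$.
For general losses, that point attains the conjectured rate on average over $n$.
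The argument is the standard telescoping used for online maximum-margin
algorithms \citep{lilong}, and we include it for comparison.

\begin{lemma}\label{lem:minnorm}
Let $\hat w_n$ be the projection of $w_0$ onto $\{F_n=0\}$. For every instance,
$\sum_{n\ge1}\E F(\hat w_n)\le1/2$.
\end{lemma}
\begin{proof}
The sets $\{F_n=0\}$ are closed, convex and decreasing, and they contain $w^*$.
Smoothness and the projection inequality give
\[
 2f(\hat w_n,z_{n+1})\le\|\hat w_{n+1}-\hat w_n\|^2
 \le\|\hat w_{n+1}-w_0\|^2-\|\hat w_n-w_0\|^2 .
\]
Sum over $n$ and take expectations.
\end{proof}

Take the instance of Theorem~\ref{thm:lb} with $M=N$ and $\tau=N^{\log N}$. There
the minimum-norm interpolator has average risk at most $1/(2N)$ over the window.
GD run to convergence has constant risk at every sample size in the window. So
for general smooth convex losses, the implicit bias of GD can be statistically
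far worse than the minimum-norm rule.

\section{Proof Overviews}

\paragraph{Upper bound.}
Adding an example increases the unnormalized empirical risk $nF_n$, so these
functions form a chain. The model trained on $n+1$ examples fits $z_{n+1}$. Hence
the risk of the model trained on $n$ examples is controlled by the distance
between the two models, and Lemma~\ref{lem:chain} bounds these distances on
average.

The lemma comes from a one-sided constraint. By convexity, a flow cannot move away
from a flow later in the chain, apart from differences of function values. These
differences cancel when summed along the chain. Later flows can still move away
from earlier ones. However, if pairs at index distance $r$ receive a weight of
about $1/r$, the discrepancy between the two directions is a truncated Hilbert
transform. At high frequencies it is smaller than the symmetric part by a factor
of $\log M$. This use of harmonic weights is inspired by the lower bound of
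\citet{hns} for quantum ordered search.

A flow has length $O(\sqrt{\log\tau})$ up to time $\tau$, which suggests the bound
$\log\tau/\log^2M$. To obtain its square, we compare each flow with the position
of the later flow at a slightly \emph{later time}. The delay depends on the index
distance, and it produces an extra dissipative term. We carry out the estimate by
a Fourier transform in both the index and the logarithm of time.

\paragraph{Lower bound.}
We make GD find its own sample size by binary search. A vector of length
$\delta$, the \emph{token}, makes a quarter turn for each nonzero binary digit of
$n-N$. It then turns toward a direction that only unseen examples penalize.

Convex dynamics can perform a turn almost without loss if the turn is split into
many small steps, as in the examples of \citet{baillon} and \citet{hundal}. We
need $O(\log M)$ turns of $O(\log M)$ steps each. An auxiliary vector, the
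\emph{clock}, lets each step last only $1+O(\delta)$ times as long as the previous
one. The search thus multiplies the horizon by $\exp(O(\delta\log^2M))$. We can
afford $\delta\approx\log\tau/\log^2M$, and the resulting risk is of order
$\delta^2$.

\section{Additional Related Work}

For linear predictors, uniform convergence gives guarantees at all horizons
\citep{sst,shamir}. It is not available for general convex losses
\citep{ssss,feldman}. Averaging over the sample size is familiar from
online-to-batch conversion \citep{ccg}, where it is applied to an algorithm with
a regret bound. In our setting, GD is restarted from $w_0$ for each $n$ and run
for many passes.

For nonsmooth losses, GD can overfit quickly \citep{akl,ssk,livni}.
\citet{burla} prove a lower bound of order $\min\{1,\sqrt{\eta T/n^{3/2}}\}$ for
projected GD on nonsmooth losses, and they pose the smooth case as a challenge.
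\citet{svk} prove lower bounds for sharpness-aware methods on smooth realizable
losses.

Our construction borrows three devices from this literature. The directions
penalized only by unseen examples come from \citet{ssss}. Recording the sample in
auxiliary coordinates, and decoding it with a maximum of affine functions,
follows \citet{ssk}, \citet{livni} and \citet{burla}. Fitting a convex function to
prescribed trajectories is also used by \citet{livni}. The search over sample
sizes and the clock are the additions that yield the rate in \eqref{eq:main}.

\section{Conclusion}

We determined the worst-case excess risk of GD, averaged over a window of sample
sizes, at all horizons beyond $N^{2+\varepsilon}$. At typical sample sizes,
smoothness and realizability prevent overfitting up to the horizon
$N^{o(\log N)}$, and in general no further. Two questions remain. We do not know
whether the term $\eta$ in the bound for SGD is necessary. We also have not
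determined the averaged rate for horizons between $N$ and $N^{2+o(1)}$.

\appendix

\section{Missing Proofs from Section~\ref{sec:ub}}\label{app:ub}

Throughout this appendix we translate so that $w^*=0$. Elementary facts about GD
and gradient flows are collected in Lemma~\ref{lem:basic}. In particular, all
iterates and flows stay in the unit ball, where every loss is at most $1/2$ and
has gradient norm at most $1$.

\subsection{Proof of Lemma~\ref{lem:chain}}

Put $J=\log M$, $\sigma=1/K\le1/4$ and $A=200$. The left side of the lemma is at
most $4$, so we may assume $J\ge4A$. We may also assume $t_*>0$.

\paragraph{Step 1: a one-sided inequality.}
For $\theta\in[i,i+1)$ with $i\in[M]$, let $x(\theta,t)=x_i(t)$ and
$E(\theta,t)=\Phi_i(x_i(t))$. For all other real $\theta$, let both be zero. For
$r\ge0$ and all times $t,t'$,
\begin{equation}\label{eq:pointwise}
 \ip{\partial_tx(\theta,t)}{x(\theta,t)-x(\theta+r,t')}
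 \le E(\theta+r,t')-E(\theta,t).
\end{equation}
Indeed, if $\theta\in[i,i+1)$, convexity bounds the left side by
$\Phi_i(x(\theta+r,t'))-E(\theta,t)$. The first term is at most $E(\theta+r,t')$,
by the order of the chain if $\theta+r<M+1$ and by $\Phi_i(0)=0$ otherwise. For
the other $\theta$, the left side is zero and the right side is nonnegative.

We work in $L^2(\R,d\theta/M;\cH)$, with shifts $(U_rv)(\theta)=v(\theta+r)$.
Define a curve in this space by
\[
 Y(u)=x(\cdot,\min\{e^u,t_*\})\quad(u\in\R),\qquad Y_-=x(\cdot,0).
\]
We claim that for $r,g\ge0$ and $u\ne\log t_*$,
\begin{equation}\label{eq:onesided}
 \ip{Y'(u)}{Y(u)-U_rY(u+g)}\le-\int_0^ge^{-b}\|Y'(u+b)\|^2\,db .
\end{equation}
For $u>\log t_*$ both sides vanish. Otherwise, integrate \eqref{eq:pointwise}
against $d\theta/M$ with $t=e^u$ and $t'=\min\{e^{u+g},t_*\}$. The shift by $r$
does not change the integral of $E$, and $\partial_tE=-\|\partial_tx\|^2$. The
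right side therefore becomes $-\int_u^{u+g}e^{-v}\|Y'(v)\|^2dv$. Multiplying by
$e^u$ gives \eqref{eq:onesided}.

\paragraph{Step 2: Fourier transform.}
Let
\[
 W(u)=e^{-\sigma u}(Y(u)-Y_-),\qquad V(u)=e^{-\sigma u}Y'(u)=W'(u)+\sigma W(u).
\]
By Lemma~\ref{lem:basic}(b), $\|Y'(u)\|\le e^u$ and $\int\|Y'\|^2du\le1/2$. Hence
$\|Y(u)-Y_-\|\le\min\{2,e^u\}$, so $W$ is square integrable. Splitting the
integrals at $u=0$ also gives
\[
 \int\|V\|^2du\le2,\qquad
 \int e^{-2\sigma u}\|Y'\|\,du\le2+\tfrac12\sqrt K\le K .
\]
Moreover, $\|Y_--U_rY_-\|^2\le2r/M$.

Multiply \eqref{eq:onesided} by $e^{-2\sigma u}$ and integrate over $u$. Since
$\int_0^ge^{-(1-2\sigma)b}db\ge g-g^2/2$, we obtain
\begin{equation}\label{eq:integrated}
 \int\ip{V(u)}{W(u)-e^{\sigma g}U_rW(u+g)}\,du+g\int\|V\|^2du
 \le g^2+K\sqrt{2r/M}.
\end{equation}
Take the Fourier transform in $(u,\theta)$, with dual variables $(\zeta,\xi)$. Let
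$\mu$ be the measure with density proportional to $\|\widehat W(\zeta,\xi)\|^2$
and total mass $\int\|W\|^2du$. Put $s=\sigma+i\zeta$. Then
$\widehat V=s\widehat W$, and since $|s|\ge\sigma$,
\begin{equation}\label{eq:moments}
 \int|s|^2d\mu\le2,\qquad\int|\zeta|\,d\mu\le\int|s|\,d\mu\le2K .
\end{equation}
By Plancherel's theorem, the left side of \eqref{eq:integrated} equals
\[
 \int\Big(\operatorname{Re}\big[\bar s\,(1-e^{sg+ir\xi})\big]+g|s|^2\Big)d\mu .
\]

Now let $g$ and $r$ be independent exponential variables with means $h$ and
$\lambda$, where $h\sigma\le1/4$, and take expectations. Fubini's theorem applies
by \eqref{eq:moments}. With $y=\lambda\xi$, the result is
\[
 \int\Gamma\,d\mu\le2h^2+K\sqrt{2\lambda/M},\qquad
 \Gamma=\operatorname{Re}\Big[\bar s\Big(1-\frac1{(1-hs)(1-iy)}\Big)\Big]+h|s|^2 .
\]
Write $1/(1-iy)=1-c$, where $c=(y^2-iy)/(1+y^2)$. Then
\begin{align*}
 |1-hs|^2\,\Gamma
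 &=\operatorname{Re}\big[\bar s(c-hs)(1-h\bar s)\big]+h|s|^2|1-hs|^2\\
 &=\frac{y^2(\sigma-h\sigma^2+h\zeta^2)-y\zeta(1-2h\sigma)}{1+y^2}
   +h^2|s|^2\big(h|s|^2-\sigma\big).
\end{align*}
As $h\sigma\le1/4$, we have $\frac12(1+h^2\zeta^2)\le|1-hs|^2\le1+h^2\zeta^2$.
Thus $\Gamma\ge\frac34P-2Q-2h^2\sigma|s|^2$, where
\[
 P=\frac{y^2}{1+y^2}\cdot\frac{\sigma+h\zeta^2}{1+h^2\zeta^2},\qquad
 Q=\frac{|y|}{1+y^2}\cdot\frac{|\zeta|}{1+h^2\zeta^2}.
\]
Using \eqref{eq:moments} and $\sigma\le1/4$, we arrive at
\begin{equation}\label{eq:onescale}
 \int\big(\tfrac34P-2Q\big)d\mu\le3h^2+K\sqrt{2\lambda/M}.
\end{equation}

\paragraph{Step 3: combining the scales.}
For $l\in[2A,J]$, choose
\[
 \lambda=Me^{-l}\ge1,\qquad h=A^2K/l^2,
\]
so that $h\sigma=A^2/l^2\le1/4$. Let $\bar P=\int_{2A}^Jl^4P\,dl$ and
$\bar Q=\int_{2A}^Jl^4Q\,dl$. Integrating \eqref{eq:onescale} against $l^4\,dl$
gives
\begin{equation}\label{eq:allscales}
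 \int\big(\tfrac34\bar P-2\bar Q\big)d\mu
 \le\int_{2A}^J\big(3A^4K^2+\sqrt2Kl^4e^{-l/2}\big)dl\le CK^2J .
\end{equation}
We claim that for all $(\zeta,\xi)$,
\begin{equation}\label{eq:absorb}
 2\bar Q\le\tfrac38\bar P+C|\zeta| .
\end{equation}
This is clear for $\xi=0$. Otherwise put $l_\xi=\log(M|\xi|)$. Then
$|y|=e^{l_\xi-l}$ and $|y|/(1+y^2)\le e^{-|l-l_\xi|}$. If $l_\xi\le4A$, then
$\bar Q\le|\zeta|\int_0^\infty l^4\min\{1,e^{4A-l}\}\,dl\le C|\zeta|$.

If $l_\xi>4A$, let $l_*=\min\{l_\xi,J\}\in[4A,J]$ and
\[
 \varphi(l)=\frac{l^4}{1+h^2\zeta^2}=\frac{l^8}{l^4+A^4K^2\zeta^2}.
\]
The function $\varphi$ is increasing, and $\varphi(l)/l^8$ is nonincreasing. For
$l\le J$ we have $|l-l_\xi|\ge|l-l_*|$. Since $(1+v/l_*)^8\le e^{v/2}$ for
$v\ge0$,
\[
 \bar Q\le|\zeta|\varphi(l_*)\Big(1+\int_0^\infty(1+v/l_*)^8e^{-v}dv\Big)
 \le3|\zeta|\varphi(l_*).
\]
On $[l_*/2,l_*]\subseteq[2A,J]$ we have $|y|\ge1$ and
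$\sigma+h\zeta^2\ge2\sqrt{\sigma h}\,|\zeta|=2A|\zeta|/l$. Therefore
\[
 \bar P\ge A|\zeta|\varphi(l_*)\int_{l_*/2}^{l_*}\Big(\frac l{l_*}\Big)^8\frac{dl}l
 \ge\frac A{10}|\zeta|\varphi(l_*)=20|\zeta|\varphi(l_*).
\]
These two estimates prove \eqref{eq:absorb}.

\paragraph{Step 4: conclusion.}
By \eqref{eq:moments}, \eqref{eq:allscales} and \eqref{eq:absorb}, we have
$\int\bar P\,d\mu\le CK^2J$. Since $\lambda\ge1$ and $h\sigma\le1$,
\[
 P\ge\frac{\sigma\xi^2}{1+\xi^2}\ge\frac\sigma5|1-e^{i\xi}|^2 .
\]
Also $\int_{2A}^Jl^4dl\ge J^5/6$. Plancherel's theorem now yields
\[
 \sigma\int\|W(u)-U_1W(u)\|^2du=\sigma\int|1-e^{i\xi}|^2d\mu\le CK^2/J^4 .
\]
For $u\ge K$ we have $Y(u)=x(\cdot,t_*)$. Keeping only these $u$, and only
$\theta\in[1,M)$, shows that the left side is at least
$\frac{e^{-2}}{2M}\sum_{i<M}\|x_{i+1}(t_*)-x_i(t_*)\|^2$. \qed

\subsection{Proof of Theorem~\ref{thm:ub}}

Since $F\le1/2$ along the trajectory, we may assume that $M$ exceeds a large
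absolute constant. If $M>N^{1/4}$, cut the window into consecutive blocks with
lengths between $N^{1/4}/4$ and $N^{1/4}$. The logarithm of each length is at
least $\frac15\log M$. It is thus enough to prove the bound
$C\log^2\tau/\log^4m$ for the average over a block
\[
 I=\{N_1,\dots,N_1+m-1\},\qquad N_1\ge N,\quad m\le N^{1/4},
\]
with $m$ large. We may assume $\log\tau\le\log^2m$, as the bound is otherwise
trivial.

\paragraph{From GD to a chain of flows.}
Let $T_0=\lceil\sqrt N/\eta\rceil$, so that $\sqrt N\le\eta T_0\le2\sqrt N$. For
$n\in I$, let $y_n$ be the flow of $F_n$ started at $w^n_{T_0}$. It is a symmetric
function of $z_1,\dots,z_n$. Lemma~\ref{lem:basic}(a) gives
$2F_n(w^n_{T_0})\le N^{-1/2}\le m^{-2}$. By Lemma~\ref{lem:basic}(b) and (c), for
all $s\ge0$ and $t\ge T_0$,
\begin{equation}\label{eq:toflow}
 F_n(y_n(s))\le m^{-2},\qquad\|w^n_t-y_n(\eta(t-T_0))\|\le1/m .
\end{equation}

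Let $x_n$ be the flow of $\Phi_n=nF_n/(N_1+m)$ started at the common point
$w^{N_1}_{T_0}$. For every realization of the data, any subfamily of the $\Phi_n$
is a chain as in Lemma~\ref{lem:chain}.

On the unit ball, $\|\nabla F_n-\nabla F_{N_1}\|\le2m/N$. Gradient steps are
nonexpansive, so
\[
 \|w^n_{T_0}-w^{N_1}_{T_0}\|\le\eta T_0\cdot2m/N\le4/m .
\]
Passing from $F_n$ to $\Phi_n$ rescales time by $n/(N_1+m)$. The speed of a flow
at time $s$ is at most $1/s$, so this moves it by at most
$\log((N_1+m)/n)\le m/N$. As flows are nonexpansive,
\begin{equation}\label{eq:xy}
 \|x_n(s)-y_n(s)\|\le5/m\qquad\text{for all }s\ge0 .
\end{equation}

\paragraph{A grid of times.}
Let $s_k=\exp(km^{-1/4})-1$ for $0\le k<G$, where
\[
 G=\lfloor m^{1/4}\log(1+\tau)\rfloor+1\le Cm^{1/4}\log^2m .
\]
All $s_k$ are at most $\tau$. Since $\|\dot y_n(s)\|\le2/(1+s)$, every $y_n(s)$
with $s\le\tau$ is within $2m^{-1/4}$ of some $y_n(s_k)$. Let $k(n)$ be the
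smallest index that maximizes $F(y_n(s_k))$. It depends only on $z_1,\dots,z_n$.
By Lemma~\ref{lem:basic}(a), \eqref{eq:toflow} and the independence of $z_{n+1}$,
\begin{equation}\label{eq:maxgrid}
 \E\max_{\sqrt N\le\eta t\le\tau}F(w^n_t)
 \le2\,\E f\big(y_n(s_{k(n)}),z_{n+1}\big)+9m^{-1/2}.
\end{equation}

\paragraph{Applying the chain inequality.}
Fix the data and partition $I$ into the classes $I_k=\{n:k(n)=k\}$. Set aside the
classes with fewer than $\sqrt m$ elements, and the largest element of every other
class. This removes at most $G\sqrt m$ indices, each with loss at most $1/2$.

For a remaining $n\in I_k$, let $n'$ be the next element of $I_k$. By
Lemma~\ref{lem:basic}(a) and \eqref{eq:xy},
\[
 f(y_n(s_k),z_{n+1})\le2f(y_{n'}(s_k),z_{n+1})
 +2\|x_n(s_k)-x_{n'}(s_k)\|^2+200/m^2 .
\]
Apply Lemma~\ref{lem:chain} to each class of size at least $\sqrt m$, with
$K=\log\tau$ and $t_*=s_k$. The squared distances then sum to at most
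$Cm\log^2\tau/\log^4m$.

The indices $n'$ and $k$ are random, so we bound $f(y_{n'}(s_k),z_{n+1})$ by
\[
 \sum_{k'<G}\ \sum_{j\in I,\ j>n}f(y_j(s_{k'}),z_{n+1}).
\]
By symmetry and \eqref{eq:toflow}, each summand has expectation
$\E F_j(y_j(s_{k'}))\le m^{-2}$. The sum thus has expectation at most $G/m$.

Altogether, the average of \eqref{eq:maxgrid} over $I$ is at most
\[
 C\frac{\log^2\tau}{\log^4m}+C\frac G{\sqrt m}
 \le C\frac{\log^2\tau}{\log^4m}+C\frac{\log^2m}{m^{1/4}}
 \le C\frac{\log^2\tau}{\log^4m}.
\]
This proves the theorem. \qed

\subsection{Proofs of Theorem~\ref{thm:out} and Corollary~\ref{cor:density}}

For the last iterate of GD, apply Theorem~\ref{thm:ub} with $\tau=\eta T$. For the
average, use the convexity of $F$ as well. The iterates with $\eta t<\sqrt N$ form
a fraction at most $N^{-1/2}\le C\log^2\tau/\log^4M$ of all iterates.

Let $\tilde w_t$ be the SGD iterates, and let $g_t=\nabla f(\tilde w_t,z_{i_t})$.
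By Lemma~\ref{lem:basic}(a), $\sum_t\eta\|g_t\|^2\le1$. The noise
$g_t-\nabla F_n(\tilde w_t)$ has conditional mean zero, and the GD map is
nonexpansive. Hence
\[
 \E\|\tilde w_{t+1}-w^n_{t+1}\|^2\le\E\|\tilde w_t-w^n_t\|^2+\eta^2\E\|g_t\|^2 .
\]
It follows that $\E\|w^n_\sgd-w^n_\gd\|^2\le\eta$ for either type of output. By
Lemma~\ref{lem:basic}(a), $\E F(w^n_\sgd)\le2\E F(w^n_\gd)+\eta$. This proves
Theorem~\ref{thm:out}.

For the corollary, apply Theorem~\ref{thm:ub} with $M=N=2^j$ and
$\tau=\max_{N\le n<2N}\tau_n$. The averages over these dyadic windows tend to
zero, and so do the Ces\`aro means of the whole sequence. A bounded nonnegative
sequence with vanishing Ces\`aro means tends to zero along a set of density one,
by the Koopman--von Neumann lemma. \qed

\section{Missing Proofs from Section~\ref{sec:lb}}\label{app:lb}

The notation of this appendix is independent of Appendix~\ref{app:ub}. Let $D$ be
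uniform on $\cZ=[4N^2]$. Let $\cS$ be the family of sets $S\subseteq\cZ$ with
$N\le|S|<N+M$, and define the rank $\nu(S)=|S|-N$. We add a symbol $\top$ of rank
$M$, which will index the population minimizer. For $S\in\cS$ and
$S'\in\cS\cup\{\top\}$, write
\[
 S\preceq S'\quad\text{if}\quad S=S'\ \text{ or }\ \nu(S)<\nu(S').
\]
The parameters are
\begin{gather*}
 B=\lceil\log_2(M+1)\rceil,\qquad m=100(B+1),\qquad P=m(B+1),\qquad
 \omega=\frac\pi{2m},\\
 \gamma=\frac\varepsilon{20},\qquad
 \delta=\min\Big\{\frac12,\frac{\gamma\log\tau}{2P}\Big\},\qquad
 r=1-\delta,\qquad a=\sqrt\delta\,\omega,\qquad b=\delta\omega .
\end{gather*}
Note that $P\omega^2<1/40$ and $b^2=(1-r)a^2$. There will be $P$ phases, and phase
$k\in\{0,\dots,P-1\}$ has duration $t_k=\tau^{1-2\gamma}r^{-k}$. Since
$r^{-P}\le e^{2\delta P}\le\tau^\gamma$,
\begin{equation}\label{eq:total}
 t_{\rm tot}:=\sum_{k<P}t_k\le P\tau^{1-\gamma}.
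\end{equation}

\subsection{The Search Paths}

\paragraph{The token.}
Take jointly orthonormal vectors $e_0,\dots,e_{2^B-1}$ and $u_S$, $S\in\cS$. For
$S\in\cS\cup\{\top\}$ and $0\le l\le B$, let
\[
 \nu_l(S)=2^{B-l}\lfloor\nu(S)/2^{B-l}\rfloor,\qquad q^S_l=e_{\nu_l(S)} .
\]
Thus $\nu_l(S)$ keeps the first $l$ of the $B$ binary digits of the rank. It is
nondecreasing in $l$ and in the rank, and $\nu_0(S)=0$. Put $q^S_{B+1}=u_S$ for
$S\in\cS$, and $q^\top_{B+1}=q^\top_B$.

Consecutive vectors $q_l^S$ and $q_{l+1}^S$ are equal or orthogonal. For
$0\le l\le B$ and $0\le i\le m$, define
\[
 p^S_{lm+i}=\begin{cases}
 q^S_l&\text{if }q^S_{l+1}=q^S_l,\\
 \cos(i\omega)\,q^S_l+\sin(i\omega)\,q^S_{l+1}&\text{otherwise.}
 \end{cases}
\]
The points $p^S_0,\dots,p^S_P$ are unit vectors with nonnegative coordinates, and
consecutive ones are at distance at most $\omega$.

\begin{lemma}\label{lem:token}
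If $S\preceq S'$, $0\le k<P$ and $0\le j\le P$, then
\[
 \ip{p^S_{k+1}-p^S_k}{p^{S'}_j-p^S_k}\ge-\omega^2(k+1-j)_+ .
\]
\end{lemma}
\begin{proof}
Let $d=p^S_{k+1}-p^S_k$, and assume $d\ne0$. Write $k=lm+i$ with $0\le i<m$. Then
$d$ is a positive multiple of $-\sin\vartheta\,q^S_l+\cos\vartheta\,q^S_{l+1}$,
where $\vartheta=(i+\frac12)\omega$. Since $\ip d{p^S_k}\le0$, it suffices to bound
$\ip d{p^{S'}_j}$ from below.

Suppose $j\ge k+1$. We show that $\ip d{p_j^{S'}}\ge0$. This holds whenever
$p_j^{S'}$ is orthogonal to $q^S_l$, which is the case if $\nu_l(S')>\nu_l(S)$.
Otherwise $\nu_l(S')=\nu_l(S)$, and then $q^{S'}_{l+1}=q^S_{l+1}$. Indeed, for
$l<B$ the next digit of $\nu(S)$ is $1$, so the next digit of $\nu(S')\ge\nu(S)$ is
also $1$. For $l=B$ the ranks agree, so $S'=S$. Hence $p_j^{S'}$ either lies on the
same arc at an angle larger than $\vartheta$, or comes after this arc and is
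orthogonal to $q^S_l$. In both cases the inner product is nonnegative.

For $j\le k$, use the case $j=k+1$ together with $\|d\|\le\omega$ and
$\|p^{S'}_j-p^{S'}_{k+1}\|\le\omega(k+1-j)$.
\end{proof}

\paragraph{The clock.}
In a space orthogonal to that of the token, take unit vectors $c_0,\dots,c_{P-1}$
with $\ip{c_i}{c_k}=r^{|i-k|}$. For example, let $c_{k+1}$ be $rc_k$ plus
$\sqrt{1-r^2}$ times a new orthogonal unit vector. Define
\[
 x^S_k=a\sum_{i<k}c_i+\delta p^S_k,\qquad\Delta^S_k=x^S_{k+1}-x^S_k,\qquad
 E_k=\sum_{i=k}^{P-1}\frac{a^2}{t_i}.
\]
All paths start at $x_0=\delta e_0$. We have $E_P=0$ and
$\|\Delta_k^S\|^2\le a^2+b^2\le\omega^2$. A sum of consecutive $c_i$ has squared
norm at most $2P/\delta$, so
\begin{equation}\label{eq:diam}
 \|x^S_k-x^{S'}_j\|^2\le2P\omega^2+2\delta^2\le0.55
 \qquad\text{for all }S,S',k,j .
\end{equation}
For $S\in\cS$ and $k<P$, define the affine function
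\[
 \ell^S_k(x)=E_k-\frac{\ip{\Delta^S_k}{x-x^S_k}+b^2}{t_k}.
\]
Its gradient flow moves from $x^S_k$ to $x^S_{k+1}$ in time $t_k$.

\begin{lemma}\label{lem:affine}
Let $S\in\cS$, $S'\in\cS\cup\{\top\}$, $0\le k<P$ and $0\le j\le P$.
\begin{enumerate}
\item[(i)] We have $\ell^S_k(x^{S'}_j)\le1/t_0$. If $S\preceq S'$, then
$\ell^S_k(x^{S'}_j)\le E_j$.
\item[(ii)] For $j\in\{k,k+1\}$, we have $\ell^S_k(x^S_j)\ge E_j-2b^2/t_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (ii) follows from $E_k-E_{k+1}=a^2/t_k$ and $\|\Delta^S_k\|^2\le a^2+b^2$.

For (i), note that $E_k\le a^2/(\delta t_0)=\omega^2/t_0$. With \eqref{eq:diam},
this gives $\ell^S_k(x_j^{S'})\le(\omega^2+\omega)/t_0\le1/t_0$. Now let
$S\preceq S'$. We must show that
\begin{equation}\label{eq:interp}
 \ip{\Delta^S_k}{x^{S'}_j-x^S_k}+b^2\ge t_k(E_k-E_j).
\end{equation}
If $j\ge k$, the clock contributes $a^2\sum_{i=k}^{j-1}r^{i-k}=t_k(E_k-E_j)$ to the
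inner product. The token contributes at least $-b^2$, by Lemma~\ref{lem:token}.

If $j=k-s$ with $s\ge1$, the clock contributes $-a^2\sum_{i=1}^sr^i\ge-a^2rs$, and
the token contributes at least $-b^2(s+1)$. The left side of \eqref{eq:interp} is
then at least $-s(a^2r+b^2)=-sa^2$. The right side is
$-a^2\sum_{i=1}^sr^{-i}\le-sa^2$.
\end{proof}

\subsection{Recording the Sample}

The next lemma lets individual examples switch on the affine functions that belong
to the whole sample. Put $L=1+\log(2N)$.

\begin{lemma}\label{lem:code}
There are a finite-dimensional Euclidean space $\mathcal Y$, subspaces $K_z$ for
$z\in\cZ$, and vectors $y_S$ and linear functionals $\lambda_S$ for $S\in\cS$, such
that the following hold with $y_\top=0$.
\begin{enumerate}
\item[(i)] $\|y_S\|\le1$, and $y_S\in K_z$ for all $z\in S$.
\item[(ii)] $\lambda_S(y_{S'})=0$ if $S\preceq S'$, and $\lambda_S(y_{S'})=1$
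otherwise.
\item[(iii)] $\|\lambda_S\|\le2\sqrt{NL}$, and
$\lambda_S(y)\le2L\sum_{z\in S}\dist(y,K_z)$ for all $y$.
\end{enumerate}
\end{lemma}
\begin{proof}
The coordinates are the pairs $(j,A)$ with $N\le j<N+M$, $A\subseteq\cZ$ and
$|A|\le j$. The norm is
\[
 \|y\|^2=\frac1L\sum_{j,A}\frac{y(j,A)^2}{(j+1)\binom j{|A|}} .
\]
Let $K_z$ be defined by the equations $y(j,A)=y(j,A\cup\{z\})$ for all $j$ and
$|A|<j$. For $|S|=n$, let $y_S(j,A)=1$ if $A\subseteq S$ and $j\ge n$, and let
$y_S(j,A)=0$ otherwise. Finally, let
\[
 \lambda_S(y)=y(n,\emptyset)-y(n,S).
\]
Property (ii) and the membership in (i) follow directly from these definitions.
The identity $1/\big((j+1)\binom jk\big)=\int_0^1v^k(1-v)^{j-k}dv$ gives
\[
 \|y_S\|^2=\frac1L\sum_{j=n}^{N+M-1}\int_0^1(1-v)^{j-n}dv
 \le\frac1L\sum_{i=1}^M\frac1i\le1 .
\]
Also $\|\lambda_S\|^2=2L(n+1)\le4NL$.

For the last claim, add the elements of $S$ one at a time in uniformly random
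order, and average the resulting telescoping sums. As in the formula for the
Shapley value, this gives $\lambda_S=\sum_{z\in S}\lambda_{S,z}$, where
\[
 \lambda_{S,z}(y)=\sum_{A\subseteq S\setminus\{z\}}
 \frac{y(n,A)-y(n,A\cup\{z\})}{n\binom{n-1}{|A|}} .
\]
The functional $\lambda_{S,z}$ vanishes on $K_z$, and
\[
 \|\lambda_{S,z}\|^2
 =\frac{L(n+1)}{n^2}\sum_{k=0}^{n-1}\frac{\binom nk+\binom n{k+1}}{\binom{n-1}k}
 =\frac{L(n+1)}n\sum_{k=0}^{n-1}\Big(\frac1{n-k}+\frac1{k+1}\Big)\le4L^2 .
\]
Hence $\lambda_{S,z}(y)\le2L\dist(y,K_z)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}

\paragraph{The instance.}
The parameter is $w=(x,y)$, where $x$ lies in the space of the clock and the
token, and $y\in\mathcal Y$. Put
\[
 \rho=\frac\delta{100},\qquad\beta=\frac1{\rho t_0},\qquad\Lambda=3\beta NL,
\]
and define
\[
 \Psi(x,y)=\max\Big\{0,\ \max_{S\in\cS,\ k<P}
 \big[\ell^S_k(x)-\beta\lambda_S(y)\big]\Big\}.
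\]
This function is convex and $\Lambda$-Lipschitz. Since $\beta\rho=1/t_0$,
Lemmas~\ref{lem:affine}(i) and~\ref{lem:code}(ii) give
\begin{equation}\label{eq:psi}
 \Psi(x^S_j,\rho y_S)\le E_j\qquad
 \text{for all }S\in\cS\cup\{\top\}\text{ and }0\le j\le P .
\end{equation}
Let $\widetilde\Psi(w)=\min_v\{\Psi(v)+\frac18\|v-w\|^2\}$ be its Moreau envelope.
It is convex, nonnegative, $\frac14$-smooth and $\Lambda$-Lipschitz
\citep[Chapter~12]{bc}. It satisfies $\Psi-2\Lambda^2\le\widetilde\Psi\le\Psi$,
because $\Lambda d-d^2/8\le2\Lambda^2$ for all $d$. The loss is
\[
 f(w,z)=\widetilde\Psi(w)+\frac18\dist(y,K_z)^2
 +\frac18\sum_{S\in\cS:\ z\notin S}\ip x{u_S}^2 .
\]
It is convex and nonnegative. It is $\frac12$-smooth, since the last two terms act
on orthogonal blocks.

Take $w_0=(x_0,0)$ and $w^*=(x^\top_P,0)$. By \eqref{eq:psi}, and because
$x_P^\top$ is orthogonal to every $u_S$, we have $f(w^*,z)=0$ for all $z$. By
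\eqref{eq:diam}, $\|w_0-w^*\|\le1$. So this is an instance.

\paragraph{The empirical risk.}
Fix $n\in[N,N+M)$. The $n$ examples are distinct with probability at least
$1-n^2/(8N^2)\ge1/2$. Condition on such a sample, and let $S\in\cS$ be its set of
examples. Write $\ell_k(w)=\ell^S_k(x)$ and $d_z=\dist(y,K_z)$. By
Lemma~\ref{lem:code}(iii), for all $w$ and $k$,
\begin{equation}\label{eq:minorant}
 F_n(w)-\ell_k(w)
 \ge-2\Lambda^2+\sum_{z\in S}\Big(\frac{d_z^2}{8n}-2\beta Ld_z\Big)
 \ge-2\Lambda^2-8n^2\beta^2L^2\ge-6\Lambda^2 .
\end{equation}
Let $v_k=(x^S_k,\rho y_S)$. On the segment $[v_k,v_{k+1}]$, the two quadratic terms
of $f(\cdot,z)$ and their gradients vanish for every $z\in S$. By \eqref{eq:psi},
Lemma~\ref{lem:affine}(ii) and convexity, each $v$ on this segment satisfies
\begin{equation}\label{eq:onpath}
 F_n(v)-\ell_k(v)\le2b^2/t_k,\qquad\|\nabla f(v,z)\|\le\Lambda\quad(z\in S).
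\end{equation}

\paragraph{The iterates follow the path.}
Consider one step $w^+=w-\eta\nabla\phi(w)$, where $\phi=F_n$ for GD and
$\phi=f(\cdot,z_{i_t})$ for SGD. Compare it with $v^+=v-\eta g$, where
$v\in[v_k,v_{k+1}]$ and $g=\nabla\ell_k$. Note that $\|g\|\le1/t_0\le\Lambda$.
Since $\phi$ is convex and $\frac12$-smooth,
\[
 \ip{\nabla\phi(w)}{w-v}\ge\phi(w)-\phi(v)+\|\nabla\phi(w)-\nabla\phi(v)\|^2 .
\]
By \eqref{eq:onpath},
$\|\nabla\phi(w)-g\|^2\le2\|\nabla\phi(w)-\nabla\phi(v)\|^2+8\Lambda^2$. Expanding
the square and using $\eta\le1$ gives
\[
 \|w^+-v^+\|^2\le\|w-v\|^2
 +2\eta\big[(\phi-\ell_k)(v)-(\phi-\ell_k)(w)\big]+8\eta\Lambda^2 .
\]
The conditional expectation of $\phi$ is $F_n$. By \eqref{eq:minorant} and
\eqref{eq:onpath},
\begin{equation}\label{eq:track}
 \E\|w^+-v^+\|^2\le\E\|w-v\|^2+\eta\big(4b^2/t_k+20\Lambda^2\big).
\end{equation}

In phase $k$, start the comparison point at $v_k$ and apply \eqref{eq:track} for
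$\lfloor t_k/\eta\rfloor$ steps. The point stays on the segment and ends within
$\eta\|g\|\le1/t_0$ of $v_{k+1}$. We then move it to $v_{k+1}$. All iterates and
comparison points are within distance $1$ of $w^*$, so this move changes the
squared distance by at most $4/t_0$. Initially $\|w_0-v_0\|\le\rho$. After all
phases, which take $T_1\le t_{\rm tot}/\eta$ steps,
\[
 \E\|w_{T_1}-v_P\|^2\le\rho^2+4Pb^2+20\Lambda^2t_{\rm tot}+4P/t_0 .
\]

By \eqref{eq:psi}, $f(v_P,z)=0$ for every $z\in S$. Hence no later step of either
method increases the distance to $v_P$. For large $\tau$, \eqref{eq:total} gives
$T_1/T\le t_{\rm tot}/\tau<1$. Each earlier iterate has squared distance at most
$4$ from $v_P$. Either type of output $\hat w$ therefore satisfies
\begin{equation}\label{eq:final}
 \E\|\hat w-v_P\|^2\le\big(\rho^2+4Pb^2\big)
 +\big(20\Lambda^2t_{\rm tot}+4P/t_0+4t_{\rm tot}/\tau\big).
\end{equation}

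The first bracket is less than $\delta^2/9$. For the second, we have
$N^2\le\tau^{2/(2+\varepsilon)}\le\tau^{1-6\gamma}$, so by \eqref{eq:total} it is at
most
\[
 180\,L^2P\rho^{-2}\tau^{-3\gamma}+4P\tau^{-(1-2\gamma)}+4P\tau^{-\gamma}.
\]
Since $M\le N\le\tau$, each of $L$, $P$ and $1/\delta$ is $O(\log^2\tau)$ for fixed
$\varepsilon$. Thus, if $N_\varepsilon$ is large enough, the right side of
\eqref{eq:final} is at most $\delta^2/4$.

\paragraph{The population risk.}
The $u_S$-coordinate of $v_P$ equals $\delta$. Writing $\hat w=(\hat x,\hat y)$, we
get $\E\ip{\hat x}{u_S}\ge\delta/2$, and hence $\E\ip{\hat x}{u_S}^2\ge\delta^2/4$.
A fresh example lies outside $S$ with probability at least $1/2$, so
$F(\hat w)\ge\ip{\hat x}{u_S}^2/16$. Removing the conditioning gives
\[
 \E F(\hat w)\ge\delta^2/128 .
\]
Since $P\le C\log^2M$, the definition of $\delta$ yields the theorem. \qed

\section{Minor Proofs}

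\begin{lemma}\label{lem:basic}
Let $\Phi\ge0$ be convex and $1$-smooth with $\Phi(0)=0$, and let $\eta\in(0,1]$.
Let $w_t$ and $x(t)$ be GD and the gradient flow for $\Phi$, both started at a point
$w_0$ of the unit ball.
\begin{enumerate}
\item[(a)] For all $v,w$, we have $\Phi(w)\le2\Phi(v)+\|w-v\|^2$. The map
$w\mapsto w-\eta\nabla\Phi(w)$ is nonexpansive, and
$\|w-\eta\nabla\Phi(w)\|^2\le\|w\|^2-\eta\|\nabla\Phi(w)\|^2$. Also
$\Phi(w_t)\le1/(2\eta t)$.
\item[(b)] The flow is nonexpansive in its initial point, stays in the unit ball,
and does not increase $\Phi$. It satisfies
$\int_0^\infty t\|\dot x(t)\|^2dt\le1/2$ and $\|\dot x(t)\|\le\min\{1,1/t\}$.
\item[(c)] For all integers $t\ge0$, $\|w_t-x(\eta t)\|^2\le2\Phi(w_0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first claim follows from smoothness and $\|\nabla\Phi(v)\|^2\le2\Phi(v)$.
The next two follow from the co-coercivity inequality
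$\ip{\nabla\Phi(w)-\nabla\Phi(v)}{w-v}\ge\|\nabla\Phi(w)-\nabla\Phi(v)\|^2$. For the
last, smoothness gives
\begin{equation}\label{eq:descent}
 \Phi(w_{t+1})\le\Phi(w_t)-\tfrac\eta2\|\nabla\Phi(w_t)\|^2 .
\end{equation}
With convexity, this yields $2\eta\Phi(w_{t+1})\le\|w_t\|^2-\|w_{t+1}\|^2$. Sum over
$t$ and use that $\Phi(w_t)$ is nonincreasing.

(b) The flow is nonexpansive because $\nabla\Phi$ is monotone, and it fixes $0$.
Also $\frac d{dt}\Phi(x)=-\|\dot x\|^2$. By convexity,
\[
 \frac d{dt}\Big(t\Phi(x)+\frac12\|x\|^2\Big)\le-t\|\dot x\|^2,
\]
which gives the integral bound. Comparing the flow with its time shifts shows that
$\|\dot x\|$ is nonincreasing. Hence $\|\dot x(t)\|\le\|\dot x(0)\|\le1$ and
$t^2\|\dot x(t)\|^2/2\le1/2$.

(c) Let $\bar w(s)$ interpolate linearly between the points $\bar w(\eta t)=w_t$.
For $s\in(\eta t,\eta t+\eta)$ and $g=\nabla\Phi(w_t)$, convexity at $w_t$ and at
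$x(s)$, followed by smoothness, gives
\[
 \frac12\frac d{ds}\|\bar w-x\|^2
 =\ip g{x-\bar w}+\ip{\nabla\Phi(x)}{\bar w-x}
 \le\Phi(\bar w)-\Phi(w_t)-\ip g{\bar w-w_t}\le\frac{\eta^2}2\|g\|^2 .
\]
In one step the squared distance thus grows by at most $\eta^3\|g\|^2$. By
\eqref{eq:descent}, this is at most $2(\Phi(w_t)-\Phi(w_{t+1}))$. Sum over $t$.
\end{proof}

\end{document}
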